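# The Generalization Gap Determines the Membership Inference Security of Quantized Empirical Risk Minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Membership Inference Security (MIS) measures how well a learning procedure resists the best possible attack, and it is usually out of computational reach. We determine it for procedures that minimize a penalized classification error over a set of quantized models. For every codebook, penalty, data distribution and sample size $n$, the optimal white-box advantage equals the expected generalization gap up to $4/\sqrt n$. The upper bound also holds run by run, so the train–test gap of one model certifies that model against unknown attacks. More strongly, the model is independent of a dataset that differs from the training set in a fraction of records equal to the gap, up to $O(n^{-1/2})$. For bounded real-valued losses, the gap determines the advantage up to a factor set by the resolution of the quantization. Under the learning with errors assumption, no efficient indicator can approximate the MIS once this resolution is polynomially small.

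## 1 INTRODUCTION

A quantized model stores fewer bits than its full-precision counterpart, so one may hope that it reveals less about its training data. Running known Membership Inference Attacks (MIAs) cannot confirm this, because a stronger attack may exist. The MIS of Aubinais et al. (2023) accounts for all attacks. However, it is a divergence between distributions on the whole parameter space, which makes direct estimation impractical.

Aubinais et al. (2026) therefore sought an attack-free indicator, computed from per-sample losses alone, for procedures that minimize an empirical loss over quantized parameters. Their indicator $r_{\mathcal Q_n}$ comes from an asymptotic upper bound on the leakage. The bound applies when a bounded number of models compete and the best one is selected with probability tending to one. It leaves open the overparameterized regime, where the codebook is exponentially large and the leakage need not vanish.

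In this paper, we show that for the classification error the right indicator in every regime is the generalization gap. The gap has long been known as a lower bound: it is the advantage of the attack that answers "member" whenever the prediction is correct (Yeom et al., 2018). For general procedures it gives no upper bound. We prove that against an empirical risk minimizer this attack is optimal up to $4/\sqrt n$, even among attackers who know the weights, the procedure and the data distribution.

### 1.1 Our contributions

Let $G_n$ be the expected test loss minus the expected training loss.

- **A formula for the MIS.** For every loss with values in $\{0,1\}$,
$$G_n\le 1-\mathrm{MIS}_n\le G_n+\min\{G_n,\,4/\sqrt n\}.$$
The error term does not depend on the model class or the number of bits, and its order is optimal. We also prove a single-run version and a coupling version that covers attacks on the whole dataset (Theorem 3.3).
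- **The effect of post-training quantization.** Quantizing such a model improves its MIS by at most the reduction in its gap, plus $4/\sqrt n$ (Corollary 3.4).
- **Real-valued losses.** At resolution $\tau$, the advantage is at most $2G_n/\tau$ (Theorem 3.7). We also find the exact worst-case ratio between white-box and loss-threshold attacks on a given record (Proposition 3.8).
- **Certification and its limit.** Releasing a model only when its observed gap is small guarantees security for every distribution, without added noise (Theorem 3.9). For finely resolved losses, approximating the MIS is cryptographically hard (Theorem 3.10).

### 1.2 Related work

**Quantization and privacy.** The closest work is Aubinais et al. (2026), whose setting we adopt. Their conclusion asks about restricted classes of attacks and about training methods designed for security. Proposition 3.8 and Theorem 3.9 address these two directions. Fu et al. (2026) give a recent empirical study of quantized networks.

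**Overfitting and membership inference.** Shokri et al. (2017) observed that overfitting helps attacks, and experiments continue to find a strong but imperfect correlation (Chen et al., 2026; Rahmani et al., 2026). Well-generalized models can nevertheless leak (Yeom et al., 2018; Long et al., 2018; Del Grosso et al., 2023).

Existing optimality results restrict either the attacker or the model. Bentley et al. (2020) consider attackers limited to a few performance metrics. Sablayrolles et al. (2019) assume a Gibbs posterior and express the optimal attack through the loss and a calibration term. Tan et al. (2022) and Dorseuil et al. (2026) analyze Gaussian linear regression. To our knowledge, no earlier result identifies the optimal white-box advantage with the gap for arbitrary model classes and distributions.

**Stability and information.** The gap equals the average effect of a record on its own loss, and for empirical risk minimizers this effect has a sign (Mukherjee et al., 2006; Shalev-Shwartz et al., 2010). We use both facts. Caponnetto and Rakhlin (2006) prove asymptotic stability of the whole loss function over Donsker classes. Theorem 3.7(a) is a finite-sample statement of this kind with no capacity assumption. Steinke and Zakynthinou (2020), who also use consistent tie-breaking, Dagan and Feldman (2020), and Voitovych et al. (2025) bound information, stability or traceability through the VC dimension. Those bounds are worst-case and become vacuous when the dimension exceeds $n$.

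**Tools.** Our comparison of different sample sizes resembles the LYM inequality and the moment constraints of scenario optimization (Campi and Garatti, 2018). The sequential coupling is due to Marton (1986). The hardness proof uses the lossy matrices of Goldwasser et al. (2010).

## 2 BACKGROUND AND NOTATIONS

### 2.1 Notations

The dataset $\mathcal D_n=(z_1,\dots,z_n)$ consists of i.i.d. records with law $P$ on a standard Borel space $\mathcal Z$. Its empirical law is $P_n$, and $z_0$ is a further independent record. We write $Pf=\int f\,dP$, and $\mathcal D+z$ for a dataset with one record added. Logarithms are natural unless a base is shown.

A learning procedure $\mathcal A$, symmetric in the records, returns $\hat\theta_n=\mathcal A(\mathcal D_n)$. For a nonnegative integrable loss $\ell$, put $L(\theta)=P\ell(\theta,\cdot)$ and $L_n(\theta)=P_n\ell(\theta,\cdot)$. The **observed gap** and the **generalization gap** are
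$$\hat G=L(\hat\theta_n)-L_n(\hat\theta_n),\qquad G_n=\mathbb E\hat G .$$

### 2.2 Membership inference security

An MIA is a measurable map $\phi(\theta,z)\in\{0,1\}$, where $1$ stands for "member". It may depend on $P$ and $\mathcal A$. Its **observed advantage** is its true positive rate minus its false positive rate on the trained model:
$$\mathrm{Adv}(\phi)=(P_n-P)\,\phi(\hat\theta_n,\cdot).$$

We use the MIS with equal weights on the two rates. By Aubinais et al. (2023), it is $\mathrm{MIS}_n(P,\mathcal A)=1-\Delta_n$, where
$$\Delta_n=\sup_\phi\mathbb E\,\mathrm{Adv}(\phi)=\big\|\mathbb P_{(\hat\theta_n,z_1)}-\mathbb P_{(\hat\theta_n,z_0)}\big\|_{TV}.$$
For any other weighting, the MIS is at least $1-\Delta_n$ (Aubinais et al., 2026). Our security guarantees therefore hold for all weightings.

We use two standard bounds. If $0\le\ell\le1$, testing the two laws against $\ell$ gives
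$$G_n\le\Delta_n. \tag{1}$$
If $\hat\theta_n$ takes at most $K$ values, independence of the records gives $nI(\hat\theta_n;z_1)\le\log K$. Pinsker's inequality then gives
$$\Delta_n\le\sqrt{\log K/(2n)}. \tag{2}$$

## 3 ATTACK-FREE CHARACTERIZATION OF THE MIS

We first define the procedures and state the main theorem. We then treat real-valued losses, certification and hardness. The longer proofs are in the supplementary materials.

### 3.1 Quantized empirical risk minimizers

**Definition 3.1.** Let $\bar\Theta$ be a finite codebook with a fixed total order, and let $R:\bar\Theta\to\mathbb R$ be a penalty. The **quantized empirical risk minimizer (ERM)** maps a dataset $\mathcal D$ to the first minimizer of
$$\theta\mapsto\sum_{z\in\mathcal D}\ell(\theta,z)+R(\theta),\qquad\theta\in\bar\Theta .$$

The procedure analyzed by Aubinais et al. (2026) has $R=0$. The codebook may have any size, and it may consist of all floating-point weight vectors of an architecture. The codebook, loss and penalty may depend on $n$. When a proof changes the number of records, these three objects stay fixed.

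The penalty and the order may also be random and independent of the data. Our bounds extend to this case by conditioning, whether or not the attacker knows the random seed.

**Example 3.2.** The following are quantized ERMs with a loss in $\{0,1\}$.

1. Selecting the most accurate classifier from a fixed family of quantized models, with any number of classes.
2. Selecting the model of least norm among those with the fewest margin violations. Take $\ell(\theta,(x,y))=\mathbf 1\{y\Psi_\theta(x)<1\}$, where $\Psi_\theta$ is the predictor, and let $R$ be a small multiple of the norm.
3. Sampling from the Gibbs posterior of the classification error, with any prior and temperature. Take $R$ to be a suitably scaled sum of the log-prior and independent Gumbel variables.
4. Training on a one-bit quantization of any loss $\ell\in[0,1]$. Attach an independent uniform $u\in[0,1]$ to each record and use the loss $\mathbf 1\{\ell(\theta,z)>u\}$ on the record $(z,u)$. Every model keeps its population risk.

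### 3.2 Main theorem

**Theorem 3.3.** *Let $\mathcal A$ be a quantized ERM whose loss takes values in $\{0,1\}$. The following hold for every $P$ and every $n\ge1$.*

*(a) The optimal advantage satisfies*
$$G_n\le1-\mathrm{MIS}_n(P,\mathcal A)\le G_n+\min\{G_n,\,4/\sqrt n\}.$$

*(b) For every MIA $\phi$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\mathrm{Adv}(\phi)\le\hat G+\sqrt{\frac{8\log(2/\delta)}{n}}+\frac1n .$$
*The attack $\phi=1-\ell$ has $\mathrm{Adv}(\phi)=\hat G$ on every run.*

*(c) On an extension of the probability space, there is a sample $(z'_1,\dots,z'_n)\sim P^{\otimes n}$, independent of $\hat\theta_n$, such that*
$$\mathbb E\,\#\{i:z_i\ne z'_i\}\le nG_n+8\sqrt n .$$
*For every sample with this law that is independent of $\hat\theta_n$, the expectation is at least $nG_n$.*

By (a), a sequence of such procedures has MIS tending to one if and only if its gap tends to zero. Every generalization bound for the procedure is thus also a security bound.

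Part (b) applies beyond membership inference. For instance, $\phi(\theta,z)$ may indicate that an attacker correctly guesses a hidden attribute of $z$, or that $z$ is close to one of the attacker's reconstructions.

Part (c) covers joint attacks on all records. Take any score of an attack that changes by at most one when a record is replaced. Its expectation on the training set exceeds its expectation on an unrelated sample by at most $nG_n+8\sqrt n$. The proof also shows that an attacker who is given $k<n$ other training records has advantage at most $G_n+4/\sqrt{n-k}$.

**Corollary 3.4 (Post-training quantization).** *In the setting of Theorem 3.3, let $\mathcal Q$ be any quantizer applied to $\hat\theta_n$ without further use of the training set. Let $G_n^{\mathcal Q}$ be the gap of $\mathcal Q(\hat\theta_n)$ for the same loss. Then*
$$0\le\mathrm{MIS}_n(P,\mathcal Q\circ\mathcal A)-\mathrm{MIS}_n(P,\mathcal A)\le G_n-G_n^{\mathcal Q}+4/\sqrt n .$$

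*Proof.* The first inequality is data processing. For the second, apply (1) to $\mathcal Q\circ\mathcal A$ and Theorem 3.3(a) to $\mathcal A$. ∎

In particular, a quantizer that preserves training and test accuracy adds almost no security, however many bits it removes.

**Example 3.5 (Sharpness).** Let $P$ be uniform on $\{0,1\}$ and let $n$ be odd. Take two models, with losses $0$ and $z$ and penalties $n/2$ and $0$. The output reveals exactly the majority value. With $p=2^{-(n-1)}\binom{n-1}{(n-1)/2}$, we have $G_n=p/4$ and $\Delta_n=p/2$. Hence $\Delta_n=2G_n$ and $\Delta_n-G_n\sim(8\pi n)^{-1/2}$. Neither the factor $2$ nor the order $n^{-1/2}$ in (a) can be improved.

**Example 3.6 (Comparison with $r_{\mathcal Q_n}$).** For a risk minimizer $\theta^*$, the indicator of Aubinais et al. (2026) is
$$r_{\mathcal Q_n}=\frac12\min_{\theta\ne\theta^*}\frac{(L(\theta)-L(\theta^*))^2}{\operatorname{Var}[\ell(\theta,z)-\ell(\theta^*,z)]}.$$
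Let the label be a uniform bit. Let the input be $(w,u)$, where the bit $w$ equals the label with probability $3/4$, and $u$ is independent and uniform on $n^3$ points. Take $R=0$.

- The codebook of the two constant classifiers has $r_{\mathcal Q_n}=0$. By (2), its MIS tends to $1$.
- The codebook containing the classifier $w$ and all binary functions of $u$ has $r_{\mathcal Q_n}\ge1/32$. With probability tending to one, the ERM is an interpolating function of $u$. Thus $G_n\to1/2$, and the MIS tends to $1/2$.

Outside the assumptions of their theorem, $r_{\mathcal Q_n}$ can therefore reverse the true ranking.

### 3.3 Real-valued losses

Constant shifts of a model's loss can be absorbed into the penalty, so we compare models through
$$d_P(\theta,\theta')=\inf_{c\in\mathbb R}\mathbb E\,|\ell(\theta,z_0)-\ell(\theta',z_0)-c| .$$
We say that the procedure has **resolution** $\tau>0$ if either of the following holds.

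**(H1)** All loss values are integer multiples of $\tau$.

**(H2)** For all $\theta,\theta'\in\bar\Theta$, the distance $d_P(\theta,\theta')$ is either $0$ or at least $\tau$.

Every finite codebook satisfies (H2) for some $\tau$. Condition (H1) can be enforced by rounding the loss, without knowing $P$.

**Theorem 3.7.** *Let $\mathcal A$ be a quantized ERM, and put $\hat\theta'_n=\mathcal A(z_0,z_2,\dots,z_n)$.*

*(a) We have $\mathbb E\,d_P(\hat\theta_n,\hat\theta_n')\le2G_n$.*

*(b) If the procedure has resolution $\tau$, then*
$$1-\mathrm{MIS}_n(P,\mathcal A)\le\mathbb P(\hat\theta_n\ne\hat\theta'_n)\le2G_n/\tau .$$

For losses in $[0,1]$, the advantage thus lies between $G_n$ and $2G_n/\tau$, for every sample size and codebook size.

We next compare black-box and white-box attacks on a fixed record $x$. Let $\mathcal D$ be any random dataset, and put $\theta^-=\mathcal A(\mathcal D)$ and $\theta^+=\mathcal A(\mathcal D+x)$. The best loss-threshold attack has advantage
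$$T(x)=\max_a\big[\mathbb P(\ell(\theta^+,x)\le a)-\mathbb P(\ell(\theta^-,x)\le a)\big].$$
An attacker who sees the weights and knows all of $\mathcal D$ has advantage $\mathbb P(\theta^+\ne\theta^-)$.

**Proposition 3.8.** *If $\ell(\cdot,x)$ takes at most $M+1$ values on $\bar\Theta$, then*
$$T(x)\le\|\mathbb P_{\theta^+}-\mathbb P_{\theta^-}\|_{TV}\le\mathbb P(\theta^+\ne\theta^-)\le M\,T(x).$$
*For every $M\ge1$, there is an instance in which the total variation distance is $1$ and $T(x)=1/M$.*

This applies to any loss of a network whose outputs are quantized to $M+1$ levels. For the classification error, all three advantages equal $\mathbb E[\ell(\theta^-,x)-\ell(\theta^+,x)]$. This is the memorization score of Feldman (2020), averaged over $\mathcal D$.

### 3.4 Certification from one training run

Estimating $G_n$ may require several runs. To guarantee security, one run suffices.

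> **Algorithm 1: Certified release**
>
> **Input:** a training set $\mathcal D_n$, an independent validation set of $n$ records from $P$, and a tolerance $g\ge0$.
>
> 1. Compute the quantized ERM $\hat\theta_n$.
> 2. Compute its training loss $L_n(\hat\theta_n)$ and its validation loss $L_{\mathrm{val}}(\hat\theta_n)$.
> 3. Release $\hat\theta_n$ if $L_{\mathrm{val}}(\hat\theta_n)-L_n(\hat\theta_n)\le g$. Otherwise release the symbol $\bot$.

The decision to release depends on the data, and the next theorem accounts for what it reveals.

**Theorem 3.9.** *Let $\mathcal A_g$ denote Algorithm 1. If the loss takes values in $\{0,1\}$, then for every $P$,*
$$1-\mathrm{MIS}_n(P,\mathcal A_g)\le g+5/\sqrt n .$$
*If the loss takes values in $[0,1]$ and the ERM has resolution $\tau$, then*
$$1-\mathrm{MIS}_n(P,\mathcal A_g)\le\frac2\tau\Big(g+\sqrt{\frac{\log n}{n}}\Big)+\frac3{\sqrt n}.$$

For the classification error, the test rejects only vulnerable models. On a rejected model, the attack $1-\ell$ has advantage above $g$, up to the validation error.

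### 3.5 A limit on all efficient indicators

The dependence on the resolution cannot be removed by choosing another efficiently computable indicator. We use the learning with errors (LWE) assumption with polynomial modulus (Regev, 2009), stated in Appendix D.

**Theorem 3.10.** *Fix $\varepsilon\in(0,1/2)$ and assume LWE. No randomized polynomial-time algorithm, given a full description of $P$ and of a quantized ERM, distinguishes $\mathrm{MIS}_n\le\varepsilon$ from $\mathrm{MIS}_n\ge1-\varepsilon$ with success probability $2/3$.*

*This holds even when $P$ is uniform on $O(n)$ records, the loss is a squared distance with values in $[0,1]$, the codebook is a uniform grid with $O(\log n)$ bits per coordinate, and (H1) holds with $\tau=n^{-O(1)}$.*

## 4 CONCLUSION, LIMITATIONS AND PERSPECTIVES

For a quantized minimizer of the classification error, overfitting accounts for all of the membership advantage, up to $O(n^{-1/2})$. The MIS can be read from training and test errors, and a single run can be certified. For other bounded losses, the gap controls the MIS up to a factor set by the resolution.

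Three limitations remain. First, we require exact minimization with data-independent tie-breaking. Some such condition is needed, since a procedure can encode its dataset in its choice among equivalent minimizers. The results therefore do not cover stochastic gradient descent. Second, the formula concerns the balanced advantage. It bounds the true positive rate at a small false positive rate, but does not determine it. Third, the MIS averages over records, so rare records may remain exposed when it is close to one. Proposition 3.8 measures that risk record by record.

The proof of Theorem 3.3(b) uses only the two invariance properties of Lemma A.1. A natural next step is to find efficient quantization-aware training methods that satisfy them.

# Supplementary Materials

## A Proof of Theorem 3.3

An attack can beat $1-\ell$ in only two ways. It can find misclassified points that are overrepresented in the training set, or correctly classified points that are underrepresented. Propositions A.2 and A.3 rule out both. Each compares the ERM with the same rule at another sample size, which avoids a union bound over the codebook.

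**Lemma A.1.** *Let $\mathcal A$ be a quantized ERM with loss in $\{0,1\}$.*

1. *If $\mathcal A(\mathcal D)=\theta$ and $\ell(\theta,z)=0$, then $\mathcal A(\mathcal D+z)=\theta$.*
2. *If $\mathcal A(\mathcal D+z)=\theta$ and $\ell(\theta,z)=1$, then $\mathcal A(\mathcal D)=\theta$.*

*Proof.* Consider the objective of a model $\theta'$ minus that of $\theta$. The model $\theta$ is returned exactly when this difference is positive for every earlier $\theta'$ and nonnegative for every later one. The insertion in (1) increases the difference by $\ell(\theta',z)\ge0$. The deletion in (2) increases it by $1-\ell(\theta',z)\ge0$. ∎

Extend the data to an infinite i.i.d. sequence, and write $\mathcal D_m=(z_1,\dots,z_m)$. For $0<t\le1$, put $j=\lceil nt\rceil\le n$ and $s_i=t-i/n$ for $0\le i<j$. Then $0<s_i\le1$ and
$$\sum_{i=0}^{j-1}s_i\ge\int_0^{nt}(t-x/n)\,dx=nt^2/2. \tag{3}$$
The next two propositions are trivial for $t>1$, so their proofs assume $t\le1$.

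**Proposition A.2.** *For each $\theta$, let $B_\theta\subseteq\{z:\ell(\theta,z)=1\}$ be measurable. Then for $t>0$,*
$$\mathbb P\big(P_n(B_{\hat\theta_n})-P(B_{\hat\theta_n})\ge t\big)\le e^{-nt^2/2}.$$

*Proof.* Fix $\theta$, and put $b=P(B_\theta)$ and $N=nP_n(B_\theta)$. If $\hat\theta_n=\theta$ and the last $j$ records lie in $B_\theta$, then Lemma A.1(2) gives $\mathcal A(\mathcal D_{n-j})=\theta$. By exchangeability and then independence,
$$\mathbb E\Big[\mathbf 1\{\hat\theta_n=\theta\}\prod_{i=0}^{j-1}\frac{N-i}{n-i}\Big]
=\mathbb P(\hat\theta_n=\theta,\ z_{n-j+1},\dots,z_n\in B_\theta)
\le b^j\,\mathbb P(\mathcal A(\mathcal D_{n-j})=\theta).$$
The product equals $\binom Nj/\binom nj$, so it is always nonnegative.

Suppose that $N/n\ge b+t$. Then $b\le1-s_i$, and
$$\frac{N-i}{n-i}\ge\frac{N-i}{n}\ge b+s_i\ge be^{s_i}.$$
The last step uses $b(e^s-1)\le(1-s)(e^s-1)\le s$. By (3), the product is then at least $b^je^{nt^2/2}$. For $b>0$ we conclude that
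$$\mathbb P(\hat\theta_n=\theta,\ N/n\ge b+t)\le e^{-nt^2/2}\,\mathbb P(\mathcal A(\mathcal D_{n-j})=\theta).$$
For $b=0$ the left side vanishes. Summing over $\theta$ proves the claim. ∎

**Proposition A.3.** *For each $\theta$, let $C_\theta\subseteq\{z:\ell(\theta,z)=0\}$ be measurable. Then for $t>0$,*
$$\mathbb P\big(P(C_{\hat\theta_n})-P_n(C_{\hat\theta_n})\ge t+1/n\big)\le e^{-nt^2/2}.$$

*Proof.* Fix $\theta$ and put $c=P(C_\theta)$. Let $N$ and $N'$ count the records of $\mathcal D_n$ and $\mathcal D_{n+j}$ that lie in $C_\theta$. Let $F$ be the event that $z_{n+1},\dots,z_{n+j}\in C_\theta$. By Lemma A.1(1), for every $m$,
$$\{\hat\theta_n=\theta,\ N=m\}\cap F\subseteq\{\mathcal A(\mathcal D_{n+j})=\theta,\ N'=m+j\}\cap F .$$
Use independence on the left and exchangeability on the right. This gives
$$c^j\,\mathbb P(\hat\theta_n=\theta,\ N=m)\le\Big(\prod_{i=1}^{j}\frac{m+i}{n+i}\Big)\,\mathbb P(\mathcal A(\mathcal D_{n+j})=\theta,\ N'=m+j).$$

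Suppose that $0\le m/n\le c-t-1/n$. Then $c>0$, and since $c\le1$,
$$\frac{m+i}{n+i}\le\frac{m+i}{n}\le c-s_{i-1}\le ce^{-s_{i-1}} .$$
By (3), it follows that
$$\mathbb P(\hat\theta_n=\theta,\ N=m)\le e^{-nt^2/2}\,\mathbb P(\mathcal A(\mathcal D_{n+j})=\theta,\ N'=m+j).$$
Sum over these $m$ and over $\theta$. The events on the right are disjoint. ∎

**Proof of Theorem 3.3(a) and (b).** Given $\phi$, set
$$B_\theta=\{z:\phi(\theta,z)=1,\ \ell(\theta,z)=1\},\qquad C_\theta=\{z:\phi(\theta,z)=0,\ \ell(\theta,z)=0\}.$$
Then $\phi(\theta,\cdot)=1-\ell(\theta,\cdot)+\mathbf 1_{B_\theta}-\mathbf 1_{C_\theta}$. Hence
$$\mathrm{Adv}(\phi)=\hat G+X+Y,\qquad X=(P_n-P)(B_{\hat\theta_n}),\quad Y=(P-P_n)(C_{\hat\theta_n}). \tag{4}$$
Propositions A.2 and A.3 with $t=\sqrt{2\log(2/\delta)/n}$ prove (b).

Integrating the two tail bounds gives
$$\mathbb EX_++\mathbb EY_+\le\sqrt{2\pi/n}+1/n\le4/\sqrt n. \tag{5}$$
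Thus $\Delta_n\le G_n+4/\sqrt n$. The bound $\Delta_n\le2G_n$ is Theorem 3.7(b) with $\tau=1$, which is proved independently in Appendix B. The lower bound is (1). ∎

For (c) we use Marton's sequential coupling.

**Lemma A.4.** *Let $\nu_i$ be the conditional law of $z_i$ given $(\hat\theta_n,\mathcal D_{i-1})$, and put $\Delta^{(i)}=\mathbb E\|\nu_i-P\|_{TV}$. There is a sample $(z'_1,\dots,z'_n)\sim P^{\otimes n}$, independent of $\hat\theta_n$, with $\mathbb P(z_i\ne z'_i)=\Delta^{(i)}$ for every $i$.*

*Proof.* Given $(\hat\theta_n,\mathcal D_i)$, draw $z'_i$ from the conditional kernel of the standard maximal coupling of $\nu_i$ and $P$, using fresh randomness.

The variables $z'_1,\dots,z'_{i-1}$ depend only on $(\hat\theta_n,\mathcal D_{i-1})$ and on independent randomness. Conditioning on them as well leaves the law $\nu_i$ of $z_i$ unchanged. Therefore $z'_i$ has law $P$ given $(\hat\theta_n,\mathcal D_{i-1},z'_1,\dots,z'_{i-1})$. This proves the claims about the law and independence. Maximality gives the probability of disagreement. ∎

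**Proof of Theorem 3.3(c).** Condition on $\mathcal D_{i-1}$. Then $\hat\theta_n$ is a quantized ERM of the remaining $n-i+1$ records, with penalty $R+\sum_{k<i}\ell(\cdot,z_k)$. Its optimal advantage and its gap are, respectively,
$$\mathbb E\big[\|\nu_i-P\|_{TV}\mid\mathcal D_{i-1}\big]\quad\text{and}\quad\mathbb E\big[L(\hat\theta_n)-\ell(\hat\theta_n,z_i)\mid\mathcal D_{i-1}\big].$$
These have means $\Delta^{(i)}$ and $G_n$. Part (a) thus gives
$$\Delta^{(i)}\le G_n+4/\sqrt{n-i+1}. \tag{6}$$
Apply Lemma A.4 and use $\sum_{m=1}^n m^{-1/2}\le2\sqrt n$ to obtain the upper bound.

Conversely, $\mathbf 1\{z_i\ne z'_i\}\ge\ell(\hat\theta_n,z'_i)-\ell(\hat\theta_n,z_i)$. The right side has mean $G_n$ whenever $z'_i\sim P$ is independent of $\hat\theta_n$. ∎

## B Proofs of Theorem 3.7 and Proposition 3.8

**Proof of Theorem 3.7.** Condition on $z_2,\dots,z_n$, and define
$$b(\theta)=R(\theta)+\sum_{i=2}^n\ell(\theta,z_i),\qquad J(\theta,z)=\ell(\theta,z)+b(\theta).$$
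Let $h(z)$ be the first minimizer of $J(\cdot,z)$, and let $\mu$ be the law of $h(z)$ for $z\sim P$. The pair $(\hat\theta_n,\hat\theta'_n)=(h(z_1),h(z_0))$ has conditional law $\mu\otimes\mu$. Put
$$\Gamma=\int\big[L(h(z))-\ell(h(z),z)\big]\,dP(z).$$
By symmetry of the records, $\mathbb E\Gamma=G_n$.

(a) For all $\theta,\theta',z$,
$$J(h(z),z)\le\min\{J(\theta,z),J(\theta',z)\}=\frac{J(\theta,z)+J(\theta',z)}2-\frac{|J(\theta,z)-J(\theta',z)|}2 .$$
Integrate with respect to $\mu(d\theta)\,\mu(d\theta')\,P(dz)$. The term $\int b\,d\mu$ appears on both sides and cancels. The $P$-integral of the absolute value is at least $d_P(\theta,\theta')$. We obtain $\iint d_P\,d\mu\,d\mu\le2\Gamma$, and taking expectations proves (a).

(b) The pair $(\hat\theta'_n,z_1)$ has the same law as $(\hat\theta_n,z_0)$. Hence $\Delta_n\le\mathbb P(\hat\theta_n\ne\hat\theta'_n)$.

Assume (H2). If $\theta\ne\theta'$ and $d_P(\theta,\theta')=0$, then $J(\theta,\cdot)-J(\theta',\cdot)$ is almost surely constant. Since the order is fixed, at most one of the two models has positive $\mu$-mass. So $\hat\theta_n\ne\hat\theta'_n$ almost surely implies $d_P(\hat\theta_n,\hat\theta'_n)\ge\tau$, and (a) concludes.

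Assume (H1). Define
$$W=\big[J(h(z_0),z_1)-J(h(z_1),z_1)\big]+\big[J(h(z_1),z_0)-J(h(z_0),z_0)\big].$$
The terms involving $b$ cancel, so $W$ is a multiple of $\tau$ with conditional mean $2\Gamma$. Both brackets are nonnegative. If $h(z_0)\ne h(z_1)$, they cannot both vanish, because each model would then precede the other in the order. Thus $W\ge\tau\mathbf 1\{h(z_0)\ne h(z_1)\}$. Take expectations. ∎

**Proof of Proposition 3.8.** The first two inequalities are standard properties of total variation.

Suppose that $\theta^+\ne\theta^-$. The objective of $\theta^+$ minus that of $\theta^-$ is nonnegative on $\mathcal D$ and nonpositive on $\mathcal D+x$. It cannot vanish on both, because the order is fixed. Hence $\ell(\theta^+,x)<\ell(\theta^-,x)$. It follows that
$$\mathbf 1\{\theta^+\ne\theta^-\}\le\sum_a\big(\mathbf 1\{\ell(\theta^+,x)\le a\}-\mathbf 1\{\ell(\theta^-,x)\le a\}\big),$$
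where $a$ ranges over the values of $\ell(\cdot,x)$ other than the largest. There are at most $M$ terms, each with mean at most $T(x)$.

For sharpness, take $\bar\Theta=\{0,\dots,M-1\}\times\{0,1\}$ and $R=0$. Let $\mathcal D$ consist of one record $w_U$, with $U$ uniform on $\{0,\dots,M-1\}$. Set
$$\ell((u,s),w_v)=M\mathbf 1\{u\ne v\}+(1-s)/2,\qquad\ell((u,s),x)=u+s.$$
Then $\theta^-=(U,1)$ and $\theta^+=(U,0)$, so their laws have disjoint supports. Their losses at $x$ are $U+1$ and $U$, so $T(x)=1/M$. ∎

## C Proof of Theorem 3.9

We use one elementary fact repeatedly. If $V$ is a centered average of $n$ independent variables in $[0,1]$, then
$$\mathbb EV_+=\tfrac12\mathbb E|V|\le1/(4\sqrt n). \tag{7}$$

Let $E$ be the release event, and let $\phi$ be an attack on $\mathcal A_g$. Applying (7) to $(P_n-P)\phi(\bot,\cdot)$ shows that its expected advantage is at most
$$\mathbb E[\mathbf 1_E\,\mathrm{Adv}(\phi)]+1/(4\sqrt n), \tag{8}$$
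where $\mathrm{Adv}(\phi)$ is evaluated at $\hat\theta_n$.

**Losses in $\{0,1\}$.** On $E$ we have $\hat G\le g+(L(\hat\theta_n)-L_{\mathrm{val}}(\hat\theta_n))_+$. By (4), (5) and (7), the quantity (8) is at most $g+4/\sqrt n+1/(2\sqrt n)$.

**Losses with resolution $\tau$.** The claim is trivial for $n=1$, so let $n\ge2$. We compare $\hat\theta_n$ with an ERM over a smaller, nonrandom codebook. Put $t=\sqrt{(\log n)/n}$ and
$$\Phi=\min_{\theta\in\bar\Theta}\big[L_n(\theta)+R(\theta)/n\big],\qquad
\Theta_g=\{\theta\in\bar\Theta:L(\theta)+R(\theta)/n\le\mathbb E\Phi+g+t\}.$$
Let $B$ be the event that $\Phi>\mathbb E\Phi+t/2$ or $L(\hat\theta_n)-L_{\mathrm{val}}(\hat\theta_n)>t/2$. Replacing a record changes $\Phi$ by at most $1/n$. The inequalities of McDiarmid and Hoeffding therefore give
$$\mathbb P(B)\le2e^{-nt^2/2}=2/\sqrt n.$$

On $E\setminus B$,
$$L(\hat\theta_n)+R(\hat\theta_n)/n=\Phi+\hat G\le\mathbb E\Phi+g+t,$$
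so $\hat\theta_n\in\Theta_g$. If $\Theta_g$ is empty, then $E\subseteq B$ and (8) already proves the claim.

Otherwise, let $\tilde\theta$ be the quantized ERM over $\Theta_g$, with the same penalty and order. It equals $\hat\theta_n$ on $E\setminus B$. Since $L_n(\tilde\theta)+R(\tilde\theta)/n\ge\Phi$, its gap satisfies
$$\mathbb E[L(\tilde\theta)-L_n(\tilde\theta)]\le(\mathbb E\Phi+g+t)-\mathbb E\Phi=g+t .$$

Repeat the conditioning that led to (6), for $\tilde\theta$ and with Theorem 3.7(b) in place of Theorem 3.3(a). Lemma A.4 then gives a sample, independent of $\tilde\theta$, with $\mathbb P(z_i\ne z'_i)\le2(g+t)/\tau$ for all $i$. Writing $P'_n$ for its empirical law,
$$(P_n-P)\phi(\tilde\theta,\cdot)\le\frac1n\#\{i:z_i\ne z'_i\}+\big((P'_n-P)\phi(\tilde\theta,\cdot)\big)_+ .$$
The right side is nonnegative. By (7), its mean is at most $2(g+t)/\tau+1/(4\sqrt n)$. Since $\mathrm{Adv}(\phi)\le1$ on $B$, the quantity (8) is at most $2(g+t)/\tau+5/(2\sqrt n)$. ∎

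## D Proof of Theorem 3.10

**The LWE assumption.** Let $\kappa$ be the security parameter and $c\ge2$ any constant. Let $q$ be a prime in $[\kappa^{2c},2\kappa^{2c}]$, and let $p,N$ be polynomial in $\kappa$. Draw $U\in\mathbb Z_q^{p\times\kappa}$ and $V\in\mathbb Z_q^{\kappa\times N}$ uniformly. Let $E\in\mathbb Z^{p\times N}$ have independent discrete Gaussian entries of parameter $2\sqrt\kappa$, conditioned to lie in $[-\kappa,\kappa]$. The assumption is that no randomized polynomial-time algorithm distinguishes $UV+E\bmod q$ from a uniform matrix with non-negligible advantage. This matrix form follows from the usual one by a hybrid argument over the rows.

**The learning problem.** Put $k=\lceil1/\varepsilon\rceil$ and $c=\lceil6k/\varepsilon^2\rceil$. Set $n=\kappa^2$, $N=kn$ and $p=\lceil5N/\log_2q\rceil$. Note that $q\ge n^c>n$.

Given $X\in\{0,\dots,q-1\}^{p\times N}$ with columns $x_1,\dots,x_N$, let $P$ be uniform on $\{1,\dots,N\}$, and take
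$$\bar\Theta=\{0,\tfrac1n,\tfrac2n,\dots,q-1\}^p,\qquad\ell(\theta,z)=\frac{\|\theta-x_z\|_2^2}{pq^2},\qquad R=0 .$$
The loss lies in $[0,1]$, and (H1) holds with $\tau=1/(n^2pq^2)$. The ERM is the empirical mean $\hat\theta_n=Xm/n$, where $m\in\mathbb N^N$ lists the multiplicities of the records.

**Uniform $X$.** There are at most $\binom{N+n-1}{n}\le2^{2N}$ multiplicity vectors. Two distinct ones remain distinct modulo $q$, because $q>n$. They therefore have the same image under $X$ with probability at most $q^{-p}\le2^{-5N}$.

With probability at least $1-2^{-N}$, the model thus determines $m$. The attack $\mathbf 1\{m_z>0\}$ then has true positive rate $1$ and false positive rate at most $n/N\le\varepsilon$. Hence $\mathrm{MIS}_n\le\varepsilon$.

**Structured $X=UV+E\bmod q$.** The vector $Xm\bmod q$ is determined by $Vm\bmod q$ and $Em$, so it takes at most $q^\kappa(2n\kappa+1)^p$ values. Each coordinate of $Xm$ lies in $[0,nq)$, so each residue vector has at most $n^p$ lifts. The number $K$ of possible outputs therefore satisfies
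$$\frac{\log K}{n}\le\frac{\kappa\log q+p\log(3n^3)}{n}\le\frac{15k\log2}{c}+o(1)\le\frac{15\log 2}{6}\,\varepsilon^2+o(1).$$
For large $n$, this is less than $2\varepsilon^2$. By (2), $\mathrm{MIS}_n\ge1-\varepsilon$.

An algorithm that separates the two values of the MIS would distinguish the two distributions of $X$ with advantage at least $1/3-o(1)$. This contradicts the LWE assumption. ∎
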